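# WHAT DOES NASH AVERAGING REPORT WHEN COPIES PLAY THEIR OWN GAMES? CAPTURE BY RERUNS AND ITS EXACT THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact copies of an agent cannot move a unique equilibrium, so they leave its Nash averages alone. A real second entry, however, plays its own games. We find what Nash averaging reports when one agent is entered $m$ times, each pair of entrants plays $g$ independent games, and either side can win any game. For fixed $g$ the repeated agent captures the equilibrium, however weak it is. Every rival's rating tends to the smaller of zero and its expected result against that one agent, with error $O(m^{-1/2})$. When $g$ and $m$ both grow, the outcome depends on $c=\lim(\log m)/g$ and on two explicit thresholds. Below the first, the sampled equilibrium approaches the true equilibrium set. Between them it converges, for all but finitely many $c$, to an explicit distribution outside that set. Above the second, the repeated agent again captures it. At $c=0$, if some equilibrium plays the repeated agent, its entries select the equilibrium closest to it in a variance-weighted angle. Finally, let every agent be repeated. Sampled equilibria are then consistent for all games exactly when the logarithm of the number of entrants is negligible against $g$ times the smallest multiplicity.

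## 1 INTRODUCTION

Suppose a laboratory submits one model to a leaderboard under many names. Each name is scheduled separately and collects its own wins and losses. The entries are equally strong, but their records differ, and a few will look much better than the model is. We call such entries reruns.

Nash averaging (Balduzzi et al., 2018) scores every entrant against the maximum-entropy equilibrium of the table of results, and it was designed to be indifferent to redundant entrants. Anonymous (2027) determined how far this holds for exact copies, whose rows are identical. They can move the selected equilibrium only if there are several, and they never lower an agent that some equilibrium plays.

Both guarantees fail for reruns, already in rock-paper-scissors. Let the favourite in each pairing win with probability $3/4$. The equilibrium is unique and all three agents have the top rating, zero. Now enter rock $m$ times and let every pair of entrants play ten games. As $m$ grows, the rocks take almost all the probability and the rating of scissors tends to $-1/2$. A thousand games per pair give the same limit, only later.

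Hirota (2026) showed that a lucky rerun can unseat a strict winner, and measured the resulting instability on real leaderboards. That work does not say where the equilibrium of a general game goes. This is the counterpart, for reruns, of the formula that Anonymous (2027) gives for exact copies. We ask what the leaderboard converges to, how many reruns it takes, and which tournaments are safe.

We give four answers, for round robins in which either side can win any game.

(1) With a fixed number of games per pair, reruns of any agent capture the equilibrium. The leaderboard becomes a list of head-to-head results against that agent, cut off at zero (Theorem 1).

(2) With a growing number of games per pair there are two sharp thresholds, each the value of a concave program. The equilibrium leaves the true equilibrium set at the first and is captured at the second. We identify the limit between them, outside finitely many values (Theorem 2).

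(3) Suppose some equilibrium plays the repeated agent. A growing but subexponential number of reruns then acts as a selection rule, and it picks the equilibrium of smallest angle to that agent (Theorem 3).

(4) For arbitrary multiplicities, one ratio decides whether sampled equilibria are consistent for every game (Theorem 4). If any two agents differ against every opponent, the reruns can be identified from a number of games per pair that does not depend on how many reruns there are (Proposition 1).

Section 3 treats one repeated agent, Section 4 treats arbitrary multiplicities, and Section 5 compares the results with earlier work.

## 2 PRELIMINARIES

**Agents and games.** The agents are $0,1,\dots,n$, with $n\ge1$. A game between agents $i$ and $j$ gives $i$ the result $+1$, $0$ or $-1$, with probabilities that depend only on the pair. An agent may play another entry of itself, and then a win and a loss are equally likely. *We assume throughout that in every pairing both a win and a loss have positive probability.* The expected results form an antisymmetric matrix $A$.

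**Nash averaging.** The equilibria of an antisymmetric matrix $A$ are the probability vectors in
$$\mathcal P(A)=\{p: Ap\preceq0\},$$
where $\preceq$ is coordinatewise. This set is nonempty and convex. If $q\in\mathcal P(A)$, then $q^\top Ap\ge0$ for every distribution $p$. The Nash average is $r(A)=Ap^\star$, where $p^\star$ maximizes entropy on $\mathcal P(A)$. An agent is essential if some equilibrium plays it. It is inessential exactly when some equilibrium strictly beats it (Gale et al., 1950).

**Reruns and the sampled table.** In Section 3, agent 0 is entered $m$ times, and these entrants are the reruns. The other agents, the rivals, are entered once. Every pair of entrants plays $g$ games, all games are independent, and $\hat A$ is the table of mean results. It has three independent blocks:

- $\hat B$ holds the results among the rivals, and has mean $B=(A_{ij})_{i,j\ge1}$.
- $Z$ has one row $Z_j$ for each rerun, holding its results against the rivals. Each row has mean $a=(A_{0i})_{i\ge1}$.
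- $W$ holds the results among the reruns, and has mean zero.

A sampled equilibrium is any point $(\xi,\hat y)$ of $\mathcal P(\hat A)$, with $\xi$ on the reruns and $\hat y$ on the rivals. It satisfies
$$\hat B\hat y-\sum_j\xi_jZ_j\preceq0,\qquad \langle Z_l,\hat y\rangle+(W\xi)_l\le0\quad\text{for every rerun }l.\tag{1}$$
Its merged form is $\hat p=(\hat t,\hat y)$, where $\hat t=\sum_j\xi_j$. We write $\hat r_i$ for the Nash average of rival $i$ in $\hat A$.

**The cost of luck.** Let agent 0 win, draw and lose against rival $i$ with probabilities $w_i,d_i,l_i$. Put
$$\Lambda_i(\theta)=\log\big(w_ie^{\theta}+d_i+l_ie^{-\theta}\big),\qquad \Lambda(\theta)=\sum_{i=1}^n\Lambda_i(\theta_i),\qquad I(z)=\sup_{\theta\in\mathbb R^n}\big[\langle\theta,z\rangle-\Lambda(\theta)\big].$$
The function $\Lambda$ is smooth and strictly convex, and tends to infinity as $\|\theta\|\to\infty$. It has $\Lambda(0)=0$ and $\nabla\Lambda(0)=a$, and its gradient lies in $(-1,1)^n$. The rate $I$ is convex and continuous on $[-1,1]^n$ and vanishes at $a$. A rerun posts a record near $z$ with probability about $e^{-gI(z)}$. We write $v_i=\Lambda_i''(0)$ for the variance of one game between agent 0 and rival $i$.

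## 3 WHAT RERUNS DO TO THE EQUILIBRIUM

### 3.1 A FIXED NUMBER OF GAMES LETS ANY AGENT CAPTURE THE EQUILIBRIUM

All proofs are in Appendix A. An agent's results help determine the equilibrium against which it is rated. The first lemma removes this dependence.

**Lemma 1** (Rating by removal). *Let $A$ be any antisymmetric matrix with at least two agents. Let $p'$ be the maximum-entropy equilibrium of the game without agent $i$, extended by zero. Then $r_i(A)=\min\{0,(Ap')_i\}$.*

**Theorem 1** (Capture). *Fix $g$ and the game probabilities. There is a constant $C$ such that the following hold for every $m$.*

*(a) With probability at least $1-Ce^{-m/C}$, every sampled equilibrium has $\|\hat y\|_1\le C/\sqrt m$ and $\|\xi\|_2\le C/\sqrt m$.*

*(b) Every rival $i$ has $\mathbb E\,\big|\hat r_i-\min\{0,A_{i0}\}\big|\le C/\sqrt m$.*

*(c) If $A_{i0}<0$, the expectation in (b) is at least $1/(C\sqrt m)$ for all large $m$.*

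The results among the rivals disappear from the limit. If agent 0 is weaker than everyone, all rivals end at the top rating. If it beats an essential rival, that rival drops below the top, as scissors does in Section 1.

The mechanism has two parts. A fixed fraction of the reruns win every game against the rivals, and a mixture of them is nearly unbeatable by the other reruns. This drives the rivals out. The equilibrium must then spread over many reruns, so their luck averages away against any rival that it does not play.

The entropy is not the cause. If no game is drawn and $g$ is odd, the off-diagonal entries of $g\hat A$ are odd integers, and the sampled equilibrium is unique (Laffond et al., 1997). Theorem 1 then holds for every rule that rates against an equilibrium. This includes deviation ratings (Marris et al., 2025), by Lemma 5 of Anonymous (2027).

### 3.2 MORE GAMES CREATE TWO THRESHOLDS

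Define
$$c_-=\max\{-\Lambda(\theta):\theta\succeq0,\ B\theta\preceq0\},\qquad c_+=\max\{-\Lambda(\theta):\theta\succeq0\}.\tag{2}$$
Then $0\le c_-\le c_+$. The second program separates over the rivals:
$$c_+=\sum_{i=1}^n\kappa_i,\qquad \kappa_i=\begin{cases}-\log\big(d_i+2\sqrt{w_il_i}\big)&\text{if }A_{i0}>0,\\0&\text{otherwise.}\end{cases}$$

By convexity, $c_->0$ exactly when some feasible $\theta$ in the first program has $\langle a,\theta\rangle<0$. After normalization, such a $\theta$ is an equilibrium of $A$ that strictly beats agent 0. So $c_->0$ exactly when agent 0 is inessential.

**Theorem 2** (The limit of the leaderboard). *Let $g,m\to\infty$ with $(\log m)/g\to c\in[0,\infty]$. For any choice of sampled equilibria, the following hold in probability.*

*(a) If $c<c_-$, the distance from $\hat p$ to $\mathcal P(A)$ tends to zero.*

*(b) If $c_-<c<c_+$, the system*
$$\theta\succeq0,\quad s>0,\quad sB\theta\preceq\nabla\Lambda(\theta),\quad\langle\theta,\nabla\Lambda(\theta)\rangle=0,\quad\Lambda(\theta)=-c\tag{3}$$
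*has a solution $(\theta,s)$, and $\theta$ is unique. If $c$ is not a sum of some of the $\kappa_i$, then $s$ is also unique and*
$$\hat p\to p^c=\frac{(1,\ s\theta)}{1+s\|\theta\|_1}.$$
*For every $c$ in this range, $\hat p$ stays at a distance from $\mathcal P(A)$ that is bounded away from zero.*

*(c) If $c>c_+$, then $\hat p\to(1,0,\dots,0)$.*

*In all three cases, with $\hat p$ the merged maximum-entropy equilibrium, $\hat r_i-\min\{0,(A\hat p)_i\}\to0$ for every rival $i$.*

In effect the reruns act as one agent that may choose any record $z$ with $I(z)\le c$. In case (b) it chooses $\nabla\Lambda(\theta)$, spending its luck on the rivals that the equilibrium plays. Each of those rivals truly beats the limit, $(Ap^c)_i>0$, and is held to rating zero only by that luck.

Two examples give the scale. First suppose rival 1 beats every other agent and no game is drawn. Then the feasible $\theta$ in the first program of (2) are supported on rival 1, so
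$$e^{gc_-}=(1-A_{10}^2)^{-g/2},\qquad e^{gc_+}=\prod_{i:\,A_{i0}>0}(1-A_{i0}^2)^{-g/2}.$$
On the exponential scale, the first number of reruns dislodges the winner and the second removes every rival.

Second, in the rock-paper-scissors of Section 1, $c_-=0$ and $c_+=\frac12\log\frac43$. For $0<c<c_+$, system (3) forces both coordinates of $\theta$ to be positive, so paper and scissors keep rating zero. Solving its two equalities shows that $p^c$ tends to half rock and half paper as $c\uparrow c_+$. Above $c_+$ the limit is pure rock, and the rating of scissors jumps to $-1/2$.

### 3.3 SUBEXPONENTIALLY MANY RERUNS SELECT BY ANGLE

If agent 0 is essential, then $c_-=0$ and Theorem 2 says nothing at $c=0$. The luck of the reruns vanishes there, but it still decides among the equilibria.

**Theorem 3** (The angle rule). *Let agent 0 be essential, and let $m\to\infty$ with $(\log m)/g\to0$. For any choice of sampled equilibria, $\hat p$ converges in probability to the unique minimizer $q$ of*
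$$\frac{1}{p_0^2}\sum_{i=1}^nv_ip_i^2\qquad\text{over }p\in\mathcal P(A)\text{ with }p_0>0.\tag{4}$$
*Also $\hat r_i\to(Aq)_i$ for every rival $i$.*

The objective is the squared tangent of the angle between $p$ and the point mass on agent 0, in coordinates scaled by $\sqrt{v_i}$. Exact copies behave differently. They add $p_0\log m$ to the entropy (Anonymous, 2027, Theorem 1), so in the limit they maximize $p_0$.

To see the difference, let agents 0, 1 and 2 be evenly matched, with no drawn games. Let agent 3 score $1/4$, $-1/2$ and $-1/4$ against them. The equilibria are the distributions with $p_3=0$ and $p_0\le2p_1+p_2$. Many exact copies of agent 0 select $(2/3,1/3,0,0)$, while reruns select $(5/8,1/4,1/8,0)$.

## 4 WHEN RERUNS ARE HARMLESS

### 4.1 ONE RATIO DECIDES CONSISTENCY

Now enter each agent $i$ a total of $m_i\ge1$ times. Put $M=\sum_im_i$ and $N=g\min_im_i$. The merged equilibrium $\hat p$ adds up the probabilities of each agent's entries.

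**Theorem 4** (Criterion for consistency). *(a) With probability at least $1-\delta$, every merged sampled equilibrium satisfies*
$$(A\hat p)_i\le\sqrt{\frac{2\log((n+1)M/\delta)}{g\,m_i}}\qquad\text{for all }i.$$

*(b) Fix $n$ and a sequence of designs $(g,m_0,\dots,m_n)$. The distance from $\hat p$ to $\mathcal P(A)$ tends to zero in probability for all game probabilities if and only if $(\log M)/N\to0$. Otherwise it fails for some game with a strict winner.*

Reruns therefore also protect the agent that is repeated, and the defence is exponentially cheaper than the attack. If each rival is entered much more than $\log m$ times, the sampled equilibrium withstands $m$ reruns even with one game per pair.

### 4.2 RERUNS CAN BE RECOGNIZED WHEN AGENTS DIFFER AGAINST EVERYONE

A lucky rerun can differ greatly from its agent in a few entries of its row. It cannot differ much on average over the row.

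**Proposition 1** (Grouping by average distance). *Suppose $|A_{il}-A_{jl}|\ge\Delta>0$ for all agents $i\ne j$ and all $l$, and let $g\ge128/\Delta^2$. Group two entrants when their rows of $\hat A$ have mean absolute difference below $\Delta/2$. For all multiplicities, this groups the entrants exactly by agent with probability at least $1-e^{-\Delta^2g/128}$.*

Pooling the games within groups then estimates $A$ with an error that vanishes as $g$ grows, uniformly in the multiplicities. Some separation is necessary. Hirota (2026, Theorem 1) shows that no estimator works with too few games per pair, relative to $\log m$, when a hidden challenger plays the reruns exactly as they play each other.

## 5 RELATED WORK

**Exact and near copies.** Anonymous (2027) characterizes the effect of exact copies on Nash averaging and treats a single near copy as its perturbation vanishes. Its engine league contains one copy that played its own games, which prompted our question. The proof of Theorem 3 adapts the perturbation argument of its Lemma 6. Liu et al. (2025) measure redundancy by an averaged distance between rows, the kind of distance used in Proposition 1.

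**Noisy clones.** The closest work is Hirota (2026). For a family with a strict winner, clones of a weaker model and one further model, its Proposition 2 shows that a rating moves once some clone has beaten the winner. It locates this at the Gaussian extreme-value scale $\sqrt{2\log m}$, and computes the new rating when results among clones are set to zero. Our $c_-$ is the exact form of that scale for an arbitrary game. The capture limit, the second threshold, the distributions $p^c$, the angle rule and the criterion of Theorem 4 go beyond that analysis. Singh et al. (2025) and Hays et al. (2026) study reruns under Bradley–Terry rankings, where the gain is a lucky rank for the best entry.

**Random games and random matrices.** The block $W$ is a random symmetric game, whose equilibrium support was studied by Brandl (2017). Removing an action before testing it is a standard device, used for random games by Zhou (2026). The split into sparse and spread vectors in Theorem 1 follows Rudelson & Vershynin (2008). That the hull of exponentially many samples is described by a level set of the rate function goes back at least to Dyer et al. (1992).

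## 6 CONCLUSION

Uniqueness of the equilibrium protects Nash averaging from exact copies but not from reruns. When either side can win any game, enough reruns of one agent reduce every rival's rating to its result against that agent, cut off at zero. Theorems 2 and 3 describe the passage from the true leaderboard to that one. We have not determined the limit at a positive threshold or at the exceptional values in Theorem 2(b). For several repeated agents we have only the consistency criterion. A published Nash average should be accompanied by the number of games per pair and by the number of entries allowed per agent.

## A PROOFS

Appendices A.1 and A.2 prove Lemma 1 and Theorem 1. Appendix A.3 derives the conditions that limits of sampled equilibria satisfy, and Appendices A.4 and A.5 use them to prove Theorems 2 and 3. Appendix A.6 proves the results of Section 4.

### A.1 RATING BY REMOVAL

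*Proof of Lemma 1.* Let $\mathcal P'$ be the equilibrium set of the game without $i$, extended by zero, and let $p^\star$ be the maximum-entropy equilibrium of $A$.

Suppose $(Ap')_i<0$. Then $p'\in\mathcal P(A)$. Every $q\in\mathcal P(A)$ has $q^\top Ap'\ge0$ while $Ap'\preceq0$, which forces $q_i=0$. Hence $\mathcal P(A)\subseteq\mathcal P'$, and $p^\star=p'$.

Suppose $(Ap^\star)_i<0$. Since $p^{\star\top}Ap^\star=0$, we have $p^\star_i=0$, so $p^\star\in\mathcal P'$. All points of $\mathcal P'$ near $p^\star$ lie in $\mathcal P(A)$. Thus $p^\star$ is a local maximizer of entropy on $\mathcal P'$, and strict concavity gives $p^\star=p'$.

So the two numbers are equal if either is negative. Otherwise $(Ap^\star)_i=0$ and $(Ap')_i\ge0$. ∎

We apply the lemma to $\hat A$ as follows. Let $(\xi',y')$ be the maximum-entropy equilibrium of the table without rival $i$. Then $\hat r_i=\min\{0,V\}$, where $V=(\hat By')_i-\sum_j\xi'_jZ_{ji}$. Since $A_{i0}=-a_i$ and $\sum_j\xi'_j=1-\|y'\|_1$,
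$$|V-A_{i0}|\le2\|y'\|_1+|D|,\qquad D=\sum_j\xi'_j(Z_{ji}-a_i),\qquad \mathbb E[D^2\mid\xi']\le\frac{\|\xi'\|_2^2}{g}.\tag{5}$$
The last bound holds because column $i$ of $Z$ is independent of the reduced table and has independent entries.

### A.2 CAPTURE WITH A FIXED NUMBER OF GAMES

We use two standard facts.

First, a matrix of order $m$ with independent mean-zero entries in $[-1,1]$ has operator norm $O(\sqrt m)$, except with probability $2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). Applied to the upper triangle of $W$, this gives $\|W\|\le K\sqrt m$ for an absolute constant $K$, with the same exception.

Second, let $X_j$ be independent, symmetric and bounded by 2, with common variance $\sigma^2>0$, and let $\|u\|_2=1$. Then $\sum_ju_jX_j$ has variance $\sigma^2$ and fourth moment at most 48. The Paley–Zygmund inequality gives
$$\Pr\Big(\sum_ju_jX_j\ge\sigma/2\Big)\ge\beta,\tag{6}$$
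where $\beta>0$ depends only on $\sigma$.

*Proof of Theorem 1.* (a) Let $S$ be the set of reruns that win all their games against all rivals, and put $\alpha=\prod_iw_i^g>0$. Except with exponentially small probability, $|S|\ge\alpha m/2$. Condition on such an $S$, which is independent of $W$. For a vector $u$, let $\Phi(u)$ be the Euclidean norm of the positive part of $((Wu)_l)_{l\in S}$.

We first bound $\Phi$ from below on sparse vectors. Let $\varepsilon\le\alpha/4$, and fix a unit vector $u$ supported on a set $T$ with $|T|\le\varepsilon m$. The variables $(Wu)_l$ for $l\in S\setminus T$ involve disjoint sets of games, so they are independent, and there are at least $\alpha m/4$ of them. Let $\sigma^2$ be the variance of an off-diagonal entry of $W$. By (6) and a Chernoff bound, at least $\alpha\beta m/8$ of these variables are at least $\sigma/2$, except with probability $e^{-\gamma m}$. On that event $\Phi(u)\ge b\sqrt m$. The constants $b,\gamma>0$ do not depend on $u$ or $\varepsilon$.

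The unit vectors with at most $\varepsilon m$ nonzero entries have a $b/(2K)$-net, made of such vectors, of size at most $(C'/\varepsilon)^{\varepsilon m}$. Here $C'$ does not depend on $\varepsilon$. Fix $\varepsilon$ so small that this size is at most $e^{\gamma m/2}$. When $\|W\|\le K\sqrt m$, the function $\Phi$ is $K\sqrt m$-Lipschitz. A union bound therefore shows that, except with exponentially small probability,
$$\Phi(u)\ge\tfrac b2\sqrt m\,\|u\|_2\qquad\text{for every }u\text{ with at most }\varepsilon m\text{ nonzero entries.}\tag{7}$$

Now take any sampled equilibrium. For $l\in S$, condition (1) reads
$$\|\hat y\|_1+(W\xi)_l\le0.\tag{8}$$
Write $\xi=u+u'$, where $u$ keeps the $\lfloor\varepsilon m\rfloor$ largest coordinates of $\xi$. Every coordinate of $u'$ is at most $1/(\varepsilon m)$, and they sum to at most one. Hence $\|u'\|_2^2\le1/(\varepsilon m)$.

By (8), $(Wu)_l\le-(Wu')_l$ on $S$, so $\Phi(u)\le K\sqrt m\,\|u'\|_2$. With (7) this gives $\|u\|_2\le(2K/b)\|u'\|_2$, and so $\|\xi\|_2=O(m^{-1/2})$. Using (8) once more,
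$$\|\hat y\|_1\sqrt{|S|}\le\|W\xi\|_2\le K\sqrt m\,\|\xi\|_2=O(1),$$
so $\|\hat y\|_1=O(m^{-1/2})$.

(b) The proof of (a) also applies to the table without rival $i$, even if no rival remains. Then (5) gives $\mathbb E|V-A_{i0}|=O(m^{-1/2})$. The map $x\mapsto\min\{0,x\}$ is 1-Lipschitz, which proves (b).

(c) Let $V'$ be $V$ computed with an independent resample of column $i$ of $Z$. Given $\xi'$, the difference $V-V'$ is a combination of independent symmetric variables with coefficients $\xi'_j$. By (6), for a constant $b'>0$,
$$2\,\mathbb E|V-A_{i0}|\ge\mathbb E|V-V'|\ge b'\,\mathbb E\|\xi'\|_2\ge b'\,\mathbb E\|\xi'\|_1/\sqrt m.$$
Part (a) gives $\mathbb E\|\xi'\|_1\to1$. Finally, $A_{i0}<0$ and $|V-A_{i0}|\le2$ imply
$$|\min\{0,V\}-A_{i0}|\ge\tfrac12|A_{i0}|\,|V-A_{i0}|.\qquad∎$$

### A.3 TEAMS OF LUCKY RERUNS

A team is a set $S$ of reruns chosen by looking only at $Z$. It plays the uniform mixture of its members, and $\bar Z_S$ denotes its mean record.

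**Lemma 2** (A large team is almost unbeatable by reruns). *Let $S$ be a team and $\eta_S=2\sqrt{(\log m)/(g|S|)}$. With probability at least $1-1/m$, if $S$ is nonempty, it scores at least $-\eta_S$ against every rerun. In that case every sampled equilibrium has $\langle\bar Z_S,\hat y\rangle\le\eta_S$.*

*Proof.* Condition on $Z$. The team's score against one rerun is a sum of at most $g|S|$ independent mean-zero results, divided by $g|S|$. By Hoeffding's inequality it is below $-\eta_S$ with probability at most $e^{-g|S|\eta_S^2/2}=m^{-2}$. Take a union bound over the $m$ reruns. For the last claim, average (1) over $l\in S$. ∎

We need two tail estimates for the mean $Z_{1i}$ of $g$ games (Dembo & Zeitouni, 1998, Theorems 2.2.3 and 3.7.1). Multiplied over the independent coordinates, they read as follows. For fixed $z\in(-1,1)^n$ and $g\to\infty$,
$$\Pr(Z_1\succeq z)\ge e^{-g(I(z)+o(1))}.\tag{9}$$
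For a fixed $u$ with positive coordinates, if $\rho\to0$ and $g\rho^2\to\infty$, then
$$\Pr(Z_1\succeq a+\rho u)=\exp\Big(-g\rho^2\Big(\sum_i\frac{u_i^2}{2v_i}+o(1)\Big)\Big).\tag{10}$$

From here to the end of Appendix A.5, $g,m\to\infty$ and $(\log m)/g\to c$. Put $\hat z=\sum_j\xi_jZ_j/\hat t$, or $\hat z=Z_1$ if $\hat t=0$.

We prove convergence in probability by identifying limit points. Place all tournaments on one probability space. Only countably many sequences of events are used, each with probability tending to one. By Borel–Cantelli, every subsequence has a further subsequence along which, almost surely, each of them holds eventually. We fix such an outcome, and write $(t,y,\bar z)$ for an arbitrary limit point of the bounded sequence $(\hat t,\hat y,\hat z)$. It suffices to prove each claim for these limit points.

**Lemma 3** (Conditions on a limit point). *Every limit point satisfies*
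$$By\preceq t\bar z,\qquad I(\bar z)\le c,\tag{11}$$
$$\langle z,y\rangle\le0\quad\text{for }z=a\text{ and for every }z\in(-1,1)^n\text{ with }I(z)<c.\tag{12}$$
*The results of the rivals against the sampled equilibrium converge to $By-t\bar z$ along the same subsequence.*

*Proof.* Since $\hat B\to B$, the first inequality of (11) and the last claim follow from (1).

For the second inequality, assume $c<\infty$. The vector $Z_1$ takes at most $(2g+1)^n$ values. By Chernoff's bound it takes the value $z$ with probability at most $e^{-gI(z)}$. So for each $\varepsilon>0$,
$$\Pr\big(I(Z_j)>c+\varepsilon\text{ for some }j\big)\le m(2g+1)^ne^{-g(c+\varepsilon)}\to0.$$
Convexity and continuity of $I$ give $I(\bar z)\le c$.

For $z=a$, apply Lemma 2 to the team of all reruns, whose mean record tends to $a$. Next let $z\in(-1,1)^n$ be rational with $I(z)<c$, and let $S=\{j:Z_j\succeq z\}$. By (9), $\mathbb E|S|\ge m^{2\gamma}$ eventually, for some $\gamma>0$. As $|S|$ is binomial, $|S|\ge m^\gamma$ with probability tending to one. Thus $\eta_S\to0$, and Lemma 2 gives $\langle z,y\rangle\le0$. Continuity extends this to all $z$ in (12). ∎

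### A.4 THE TWO THRESHOLDS

*Proof of Theorem 2.* Let $\theta^-$ and $\theta^+$ attain the two maxima in (2). We repeatedly use the inequality $\langle\theta,z\rangle\le I(z)+\Lambda(\theta)$.

**(a) $c<c_-$.** By (11) and antisymmetry,
$$t\langle\theta^-,\bar z\rangle\ge\langle\theta^-,By\rangle=-\langle y,B\theta^-\rangle\ge0.$$
But $\langle\theta^-,\bar z\rangle\le c-c_-<0$, so $t=0$. Then $By\preceq0$ by (11), and $\langle a,y\rangle\le0$ by (12). Hence $p=(0,y)$ lies in $\mathcal P(A)$. The limiting rating of rival $i$ is $(By)_i=(Ap)_i\le0$.

**(b) $c_-<c<c_+$.** *Step 1: $y\ne0$.* Otherwise $t=1$, and (11) gives $\bar z\succeq0$. Then $0\le\langle\theta^+,\bar z\rangle\le c-c_+$, a contradiction.

*Step 2: the choice of $\theta$.* Since $c>0$, (12) applies to $a+\varepsilon\mathbf 1$ for small $\varepsilon>0$, so $\langle a,y\rangle<0$. The function $\lambda\mapsto\Lambda(\lambda y)$ therefore has negative slope at zero and tends to infinity. Let $\lambda>0$ be its minimizer, and put $\theta=\lambda y$ and $z^\ast=\nabla\Lambda(\theta)$. Then $\langle\theta,z^\ast\rangle=0$ and $I(z^\ast)=-\Lambda(\theta)$. If $I(z^\ast)<c$, then $z^\ast+\varepsilon\mathbf 1$ violates (12) for small $\varepsilon>0$. Hence
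$$-\Lambda(\theta)\ge c.\tag{13}$$

*Step 3: the limit solves (3).* If $t=0$, then $B\theta\preceq0$ by (11), and (13) gives $c\le c_-$. So $t>0$. Taking the inner product of (11) with $\theta$, and using $\langle\theta,By\rangle=0$, gives $\langle\theta,\bar z\rangle\ge0$. Therefore
$$c\ge I(\bar z)\ge\langle\theta,\bar z\rangle-\Lambda(\theta)\ge-\Lambda(\theta)\ge c,$$
and equality holds throughout. In particular $\Lambda(\theta)=-c$, and $\theta$ attains the supremum defining $I(\bar z)$, so $\bar z=\nabla\Lambda(\theta)$.

With $s=1/(\lambda t)$, (11) becomes $sB\theta\preceq\nabla\Lambda(\theta)$. Thus $(\theta,s)$ solves (3). Also $y=ts\theta$, which gives $(t,y)=(1,s\theta)/(1+s\|\theta\|_1)$. Since limit points exist, (3) has a solution.

*Step 4: uniqueness.* Suppose $(\theta,s)$ and $(\theta',s')$ solve (3) with $\theta\ne\theta'$. Strict convexity gives
$$0=\Lambda(\theta')-\Lambda(\theta)>\langle\nabla\Lambda(\theta),\theta'-\theta\rangle=\langle\nabla\Lambda(\theta),\theta'\rangle\ge s\langle\theta',B\theta\rangle.$$
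Exchanging the two solutions gives $\langle\theta,B\theta'\rangle<0$ as well. This contradicts antisymmetry, so $\theta$ is unique.

The vectors $\theta$ and $\nabla\Lambda(\theta)-sB\theta$ are nonnegative and orthogonal. Hence
$$s(B\theta)_i=\Lambda_i'(\theta_i)\qquad\text{whenever }\theta_i>0.\tag{14}$$
If two values of $s$ solve (3), then (14) forces $\Lambda_i'(\theta_i)=0$ on the support of $\theta$. There $-\Lambda_i(\theta_i)=\kappa_i$, so $c$ is a sum of some of the $\kappa_i$.

*Step 5: ratings.* For $p=(t,y)$ we have $(Ap)_i=t\big(s(B\theta)_i-a_i\big)$. The limiting rating of rival $i$ is $t\big(s(B\theta)_i-\Lambda_i'(\theta_i)\big)\le0$.

If $\theta_i=0$, these two numbers are equal. If $\theta_i>0$, the rating is zero by (14), while $(Ap)_i=t\big(\Lambda_i'(\theta_i)-\Lambda_i'(0)\big)>0$. In both cases the rating is $\min\{0,(Ap)_i\}$.

Because $\theta\ne0$, no limit point lies in $\mathcal P(A)$. The deterministic set of possible limit points is contained in the set of $(t,y)$ with $t>0$ that arise from solutions of (3). The solutions $s$ form an interval, which is bounded away from zero and infinity by Steps 1 and 3 applied to its endpoints: $s\to0$ would give $\nabla\Lambda(\theta)\succeq0$ and $c=c_+$, while $s\to\infty$ would give $B\theta\preceq0$ and $c\le c_-$. That set is therefore compact and disjoint from $\mathcal P(A)$, which proves the claim about distance.

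**(c) $c>c_+$.** For small $\gamma>0$ put $z_i=\max\{a_i,\gamma\}$. As $\gamma\downarrow0$,
$$I(z)\to\sum_{i:\,a_i<0}\Big(-\min_\theta\Lambda_i(\theta)\Big)=c_+.$$
So (12) applies to $z$ for some $\gamma>0$. It gives $\gamma\|y\|_1\le0$, that is, $y=0$.

Removing a rival does not increase $c_+$, so also $\|y'\|_1\to0$ in (5). The variance bound in (5) is at most $1/g\to0$. Hence $V\to A_{i0}$ and $\hat r_i\to\min\{0,A_{i0}\}$. ∎

### A.5 THE ANGLE RULE

*Proof of Theorem 3.* Write $\|h\|_v^2=\sum_iv_ih_i^2$. The map $(t,y)\mapsto y/t$ sends the equilibria with $t>0$ bijectively onto
$$\{h\succeq0:\ Bh\preceq a,\ \langle a,h\rangle\le0\}.$$
This set is closed and convex, and it is nonempty because agent 0 is essential. It has a unique point of least $\|\cdot\|_v$. So (4) has a unique minimizer $q=(q_0,q_R)$, where $q_R$ is its part on the rivals.

Here $c=0$, so (11) gives $\bar z=a$. With (12), every limit point $p=(t,y)$ lies in $\mathcal P(A)$, and the ratings converge to $(Ap)_i$. It remains to show that $p=q$.

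Put $\rho=\sqrt{2(\log m)/g}$, so that $\rho\to0$ and $g\rho^2=2\log m\to\infty$. Fix a rational $\varepsilon>0$ and a rational $u$ with positive coordinates and $\sum_iu_i^2/v_i<1$. The following three statements hold with probability tending to one.

1. *The rivals' own noise is negligible:* every entry of $\hat B-B$ is at most $\varepsilon\rho$ in absolute value. This holds because $\rho\sqrt g\to\infty$.

2. *No rerun is too lucky against $q$:* $\langle Z_j-a,q_R\rangle\le(1+\varepsilon)\rho\|q_R\|_v$ for all $j$. This is trivial if $q_R=0$. Otherwise let $\theta=\rho q_R/\|q_R\|_v$, so that $\Lambda(\theta)-\langle a,\theta\rangle=(\frac12+o(1))\rho^2$. Chernoff's bound shows that a given $j$ fails with probability at most $m^{-1-2\varepsilon+o(1)}$, and a union bound applies.

3. *A lucky team is available:* $S=\{j:Z_j\succeq a+\rho u\}$ scores at least $-\varepsilon\rho$ against every rerun. Indeed (10) gives $\mathbb E|S|=m^{1-\sum_iu_i^2/v_i+o(1)}\to\infty$, and in Lemma 2 we have $\eta_S/\rho=\sqrt{2/|S|}\to0$.

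Consider the mixture that plays $q_R$ on the rivals and spreads $q_0$ evenly over $S$. Its result against the sampled equilibrium is at most zero. By the three statements, that result is at least
$$q^\top A\hat p+\rho\Big(q_0\langle u,\hat y\rangle-(1+\varepsilon)\,\hat t\,\|q_R\|_v-2\varepsilon\Big).$$
The first term is nonnegative because $q\in\mathcal P(A)$, so the bracket is at most zero. Pass to the limit point, let $\varepsilon\downarrow0$, and take the supremum over $u$. This gives
$$q_0\|y\|_v\le t\,\|q_R\|_v.$$
If $t=0$, then $y=0$, which is impossible. Hence $\|y/t\|_v\le\|q_R/q_0\|_v$, and uniqueness of the minimizer gives $p=q$. ∎

### A.6 ARBITRARY MULTIPLICITIES

*Proof of Theorem 4.* (a) Let $\eta_i$ be the claimed bound. Consider the uniform mixture of the entries of agent $i$, playing one entry of agent $l$. Its result has mean $A_{il}$ and is a sum of at most $gm_i$ independent results divided by $gm_i$. By Hoeffding's inequality it is below $A_{il}-\eta_i$ with probability at most $\delta/((n+1)M)$.

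There are $(n+1)M$ choices of agent and entrant. Outside the union of these events, the mixture scores at least $(A\hat p)_i-\eta_i$ against any sampled equilibrium. That score is at most zero, which proves (a).

(b) If $(\log M)/N\to0$, then $N\to\infty$ because $M\ge2$. Part (a) with $\delta=1/N$ gives $\max_i(A\hat p)_i\to0$ in probability, and compactness of the simplex gives convergence to $\mathcal P(A)$.

Otherwise there are $\gamma>0$ and a subsequence with $\log M\ge2\gamma N$. Passing to a further subsequence, we may assume that a fixed agent $i$ has the fewest entries and a fixed agent $k\ne i$ has the most. Allow no drawn games. Let agent $i$ have expected result $\varepsilon$ against every other agent, and let all other pairings be even. Then the only equilibrium of $A$ is the point mass on $i$.

An entry of $k$ plays $N$ games against the entries of $i$, with mean result $-\varepsilon$. The Cramér rate for averaging at least $+\varepsilon$ over these games tends to zero with $\varepsilon$. Choose $\varepsilon>0$ so that this rate is below $\gamma/2$. We may assume that $N$ is either bounded or tends to infinity.

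If $N$ is bounded, then with probability bounded away from zero a given entry of $k$ wins all $N$ games. It then beats every distribution with $\hat p_i>1/2$.

If $N\to\infty$, then $m_k\ge M/(n+1)\ge e^{\gamma N}$ eventually. Let $S$ be the set of entries of $k$ that average at least $\varepsilon$ over their $N$ games. With probability tending to one, $|S|\ge e^{\gamma N/3}$. Given $S$, the records of its members are independent, and each is exchangeable over the $m_i$ entries of $i$. Each coordinate of such a record therefore has conditional mean at least $\varepsilon$.

Apply Hoeffding's inequality with a union bound over the $m_i\le N$ entries of $i$. With probability tending to one, the uniform mixture on $S$ scores at least $\varepsilon/2$ against each of them. It then beats every distribution with $\hat p_i>2/(2+\varepsilon)$.

In both cases $\hat p_i$ does not tend to one in probability. ∎

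*Proof of Proposition 1.* For an entrant $j$ put
$$e_j=\frac1M\sum_l\big|\hat A_{jl}-\mathbb E\hat A_{jl}\big|.$$
Its mean is at most $g^{-1/2}\le\Delta/8$. It depends on at most $gM$ independent games, each of which changes it by at most $2/(gM)$. The bounded-differences inequality gives $\Pr(e_j\ge\Delta/4)\le e^{-xM}$, where $x=\Delta^2g/128\ge1$. Since $Me^{-xM}\le e^{-x}$, all $e_j$ are below $\Delta/4$ with probability at least $1-e^{-x}$.

Two entries of the same agent have equal expected rows. Entries of different agents have expected rows that differ by at least $\Delta$ in every column. By the triangle inequality, the observed mean absolute difference is below $\Delta/2$ in the first case and above $\Delta/2$ in the second. ∎
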